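\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{thm}{Theorem}
\newtheorem*{thmagain}{Theorem 1}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}

\title{A Simple Consistency Proof for Bayesian Latent Variable Modeling from Mixed Data with Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the consistency theorem of Cui, Bucur, Groot and Heskes for the Bayesian Gaussian copula factor (BGCF) approach. The existing proof imports a result based on Doob's theorem, which covers almost every parameter. We give a short, elementary proof that covers every identifiable parameter, arbitrary nondegenerate margins, and values missing completely at random. It consists of a change of variables, a use of Hoeffding's inequality, and a count of tie patterns. No earlier theorem on posterior consistency is used.
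\end{abstract}

\noindent\textbf{Keywords:} Gaussian copula factor model; extended rank likelihood; posterior consistency; mixed data; missing values

\section{Introduction}

Questionnaires and sensors measure latent traits through indicators that may be ordinal or continuous, and that are often partly missing. For such data, \citet{cui2018} proposed the Bayesian Gaussian copula factor (BGCF) approach, which fits a confirmatory factor model with the extended rank likelihood of \citet{hoff2007}. Their main theorem states that BGCF consistently estimates the interfactor correlations, factor loadings and residual variances when the data are complete or missing completely at random.

However, the statistical work in their proof is done by Theorem~1 of \citet{murray2013}, which in turn rests on a variant of Doob's theorem and hence on martingale convergence. That result must then be extended to missing values, and four lemmas are used to pass to the factor parameters. The route also leaves an unspecified null set of exceptional parameters, so it does not certify any particular model.

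We replace this chain by a direct argument. The rank likelihood is the Gaussian probability of a cone determined by the data, and three facts about that cone suffice.
\begin{enumerate}
\item \emph{Scaling.} A cone is unchanged by dilation, so nearby correlation matrices give it the same probability up to a small exponential factor.
\item \emph{Separation.} Under a wrong correlation, every point of the observed cone has an atypical $2\times2$ table.
\item \emph{Overlap.} Ties make different cones overlap, but there are too few likely tie patterns for this to matter.
\end{enumerate}
Continuous, ordinal and incomplete data are all handled by the same argument.

Section~\ref{sec:background} covers background and earlier work. Section~\ref{sec:method} sets up the model and the estimator and states the theorem. Section~\ref{sec:discussion} compares the two proofs. The whole proof is in Appendix~A, and Appendix~B records some by-products.

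\section{Background}\label{sec:background}

We first fix the missingness assumption and then describe what is known about consistency.

\subsection{Missingness Mechanism}

For an $n\times p$ data matrix $\bm Y_n$, let $\bm R_n=(r_{ij})$ mark the observed entries by $1$ and the others by $0$. Values are \emph{missing completely at random} (MCAR) if the sequence $(\bm R_n)$ is independent of the data \citep{rubin1976}. We write
\[
I_{jl}=\{i\le n: r_{ij}=r_{il}=1\}
\]
for the rows in which variables $j$ and $l$ are both observed. Complete data correspond to $r_{ij}\equiv1$.

\subsection{Posterior Consistency under the Rank Likelihood}

The closest earlier result is Theorem~1 of \citet{murray2013}. It asserts posterior consistency for almost every copula correlation matrix, and its proof uses the variant of the theorem of \citet{doob1949} given by \citet{gu2009}. \citet[Theorem~3]{feldman2022} adapt this argument to ignorable missingness, again for almost every matrix.

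Doob's theorem concerns exact conditional distributions, whereas in the presence of ties the extended rank likelihood is not the probability of the observed ranks. \citet{feldman2026} stress this distinction. For their deep copula model they use Doob's argument for continuous margins, and for tied data they assume that the normalized log likelihood converges uniformly to a function with a unique maximum at the truth. For continuous margins, \citet{hoff2014} prove local asymptotic normality of the rank likelihood, and \citet{nazari2026} give contraction rates for nonparanormal directed graphical models. In regression, \citet{hoff2026} prove efficiency of the rank-based posterior mean for binary outcomes. We know of no earlier proof for the Gaussian copula that covers every parameter and allows ties.

Several of our ingredients are borrowed. Bounding the numerator of the posterior by a test and its denominator by prior mass is the scheme of \citet{schwartz1965}. Reading a correlation from a $2\times2$ table goes back to \citet{pearson1900}. Rescaled Gaussian models play a central role in \citet{hoff2014}, and \citet{hoff2026} use the dilation invariance of the rank constraints to speed up sampling. Our count of tie patterns is in the spirit of the method of types \citep{csiszar1998}, and uses the classical fact that a sample of size $n$ meets only $o(n)$ distinct atoms. The formula for a loading in terms of three correlations is also classical \citep{anderson1956} and appears in \citet{cui2018}.

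\section{Method}\label{sec:method}

This section recalls the model and the estimator of \citet{cui2018} and gives a precise statement of their theorem.

\subsection{Gaussian Copula Factor Model}

There are $p$ indicators and $k$ factors. Indicator $j$ measures the single factor $f(j)$, where $f$ is a known map onto $\{1,\dots,k\}$. The data carry no information on the scale of the responses, so, like \citet{cui2018}, we standardize them.

\begin{defi}[Gaussian Copula Factor Model]
Let $\Theta$ be the set of pairs $\theta=(C,\lambda)$ such that
\begin{itemize}
\item $C$ is a positive definite $k\times k$ correlation matrix;
\item $\lambda_j=1$ if $j$ is the only indicator of its factor, and $0<|\lambda_j|<1$ otherwise;
\item the first indicator of each factor has a positive loading.
\end{itemize}
Let $\Lambda$ have $\lambda_j$ in position $(j,f(j))$ and zeros elsewhere, and let $D=\diag(1-\lambda_j^2)$. Given distribution functions $F_1,\dots,F_p$, an observation is generated by
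\[
\bm Z=\Lambda\bm\eta+\bm\epsilon,\qquad Y_j=F_j^{-1}(\Phi(Z_j)),
\]
where $\bm\eta\sim\mathcal N(0,C)$ and $\bm\epsilon\sim\mathcal N(0,D)$ are independent, $\Phi$ is the standard normal distribution function, and $F_j^{-1}(t)=\inf\{x:F_j(x)\ge t\}$.
\end{defi}

The correlation matrices of $\bm Z$ and of $(\bm Z,\bm\eta)$ are
\[
S=\Lambda C\Lambda^T+D,\qquad
\Sigma=\begin{bmatrix}S&\Lambda C\\ C\Lambda^T&C\end{bmatrix}.
\]
We regard both as functions of $\theta$, and mark true values with an index $0$. In particular,
\begin{equation}\label{eq:s}
s_{jl}=\lambda_j\lambda_l\,c_{f(j)f(l)}\qquad(j\ne l).
\end{equation}
The matrix $S$ is positive definite. Indeed, $x^TSx=0$ forces $x_j=0$ whenever $|\lambda_j|<1$, and it forces $\Lambda^Tx=0$, so the remaining coordinates vanish too.

\subsection{Inference for Gaussian Copula Factor Model}\label{sec:inference}

Given $\bm R_n$, the \emph{rank cone} of a matrix $y\in\mathbb R^{n\times p}$ is
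\[
\D(y)=\{z\in\mathbb R^{n\times p}: z_{ij}<z_{i'j}\text{ whenever }r_{ij}=r_{i'j}=1\text{ and }y_{ij}<y_{i'j}\}.
\]
It is nonempty, open, and invariant under multiplication by positive scalars. For each $n$ there are finitely many rank cones. We write $K_n=\D(\bm Y_n)$ for the observed one. Since $Y_j$ is a nondecreasing function of $Z_j$, the matrix $\bm Z_n$ of true responses lies in $K_n$.

Let $P_S$ be the law of an $n\times p$ matrix with independent $\mathcal N(0,S)$ rows. The extended rank likelihood is $P_S(K_n)>0$. A prior $\Pi$ on $\Theta$ gives the posterior $\Pi(\cdot\mid K_n)$, where
\begin{equation}\label{eq:posterior}
\Pi(U\mid K)=\frac{\int_U P_S(K)\,d\Pi(\theta)}{\int_\Theta P_S(K)\,d\Pi(\theta)}.
\end{equation}
The BGCF estimates come from the blocks of the posterior mean $\hat\Sigma=\int\Sigma\,d\Pi(\theta\mid K_n)$:
\begin{equation}\label{eq:estimates}
\hat C_n=\hat\Sigma_{[\bm\eta,\bm\eta]},\qquad
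\hat\Lambda_n=\hat\Sigma_{[\bm Z,\bm\eta]}\hat C_n^{-1},\qquad
\hat D_n=\hat\Sigma_{[\bm Z,\bm Z]}-\hat\Lambda_n\hat C_n\hat\Lambda_n^T.
\end{equation}
In practice $\hat\Sigma$ is approximated by Gibbs sampling. As in the original proof, the object of study is the posterior itself, and we do not analyze the sampler.

\subsection{Theoretical Analysis}\label{sec:theory}

\paragraph{Identifiability} Two identifying conditions of \citet{cui2018}, on scale and on sign, are built into $\Theta$. Their third condition is the following.
\begin{itemize}
\item[(A1)] No factor that is uncorrelated with all other factors under $C_0$ has exactly two indicators.
\end{itemize}

\paragraph{Nondegeneracy} A variable that is constant or never observed puts no constraint on $K_n$. We therefore spell out two conditions that are implicit in the original appeal to pairwise complete data.
\begin{itemize}
\item[(A2)] No $F_j$ is a point mass.
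\item[(A3)] Almost surely, $\liminf_n|I_{jl}|/n>0$ for all $j\ne l$.
\end{itemize}
Condition (A3) holds for complete data. It also holds if the rows of the missingness matrix are i.i.d.\ and each pair has a positive chance of being observed.

\paragraph{The prior} We need only that every neighborhood of $\theta_0$ has positive prior mass, and the prior of BGCF has this property. It is a proper $G$-Wishart law \citep{roverato2002} for the precision matrix $\Omega$ of $(\bm Z,\bm\eta)$. The graph $G$ joins all factors to one another and each response to its factor, a sole indicator being identified with its factor. The density is positive on all positive definite matrices with this zero pattern. The parameter $\theta$ is obtained by inverting $\Omega$, standardizing, and fixing the signs of the factors. This map is defined and continuous off the null set where a loading vanishes, and it sends the true precision matrix to $\theta_0$. The preimage of a neighborhood of $\theta_0$ thus contains a nonempty open set, and so has positive mass.

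\begin{thm}[Consistency of the BGCF Approach]\label{thm:main}
Let the rows of $\bm Y_n$ be the first $n$ terms of an i.i.d.\ sequence from the model with parameter $\theta_0\in\Theta$, observed completely or with MCAR missing values. Assume (A1)--(A3), and let $\Pi$ give positive mass to every neighborhood of $\theta_0$. Then, almost surely, the posterior mass of every neighborhood of $\theta_0$ tends to one, and
\[
\hat C_n\to C_0,\qquad \hat\Lambda_n\to\Lambda_0,\qquad \hat D_n\to D_0.
\]
\end{thm}

\citet{cui2018} print their conclusion as $P(\hat C_n=C_0)\to1$, and likewise for $\Lambda$ and $D$. Their proof shows that this stands for consistency of the posterior mean, that is, $P(\|\hat C_n-C_0\|<\varepsilon)\to1$ for every $\varepsilon>0$, which Theorem~\ref{thm:main} implies. Exact equality is false in general: there are only countably many rank cones over all $n$, so $P(\hat C_n=C_0)=0$ for every $n$ unless $C_0$ lies in a fixed countable set.

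\section{Summary and Discussion}\label{sec:discussion}

We have proved consistency of BGCF directly from the formula for the posterior. Besides the strong law of large numbers and the Borel--Cantelli lemma, the proof takes two facts from outside: Hoeffding's bound for a binomial proportion, and the monotonicity of a bivariate normal probability in the correlation.

Compared with the existing route, it needs no martingale theory, no reconstruction of the parameter from an infinite sequence of ranks, and no separate argument for missing values. One display takes the place of the four identifiability lemmas. The conclusion is also stronger, since there is no exceptional set of parameters and the prior need not have a density. The distinction between the rank likelihood and the probability of the ranks causes no difficulty, because we use only the inequality $P(K_n=K)\le P_{S_0}(K)$.

We make no claim for data that are merely missing at random. In that case the rows in $I_{jl}$ need not be a representative sample, and our separation argument does not apply as it stands.

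\section*{Appendix A: Proof of Theorem 1}

\begin{thmagain}[Consistency of the BGCF Approach]
For complete or MCAR data from the model with parameter $\theta_0\in\Theta$, assume (A1)--(A3) and let $\Pi$ give positive mass to every neighborhood of $\theta_0$. Then, almost surely, the posterior mass of every neighborhood of $\theta_0$ tends to one, and $(\hat C_n,\hat\Lambda_n,\hat D_n)\to(C_0,\Lambda_0,D_0)$.
\end{thmagain}

\begin{proof}
By MCAR and Fubini's theorem, we may treat the sequence $(\bm R_n)$ as fixed, while $\bm Z_n$ has law $P_{S_0}$. By (A3) there is $\kappa>0$ such that $|I_{jl}|\ge\kappa n$ for all pairs and all large $n$. Only such $n$ are considered, here and in the three lemmas that follow the proof.

\smallskip\noindent\emph{Step 1: the posterior of $S$ concentrates at $S_0$.}
Fix $j\ne l$ and $\varepsilon>0$, and put
\[
U=\{\theta\in\Theta:|s_{jl}-s^0_{jl}|\ge\varepsilon\}.
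\]
Take $\beta$ and $B_n(S)$ from Lemma~\ref{lemm:separation}. With $\alpha=\beta/3$, take $V$ from Lemma~\ref{lemm:scaling} and $\mathcal K_n$ from Lemma~\ref{lemm:overlap}. Define the nonrandom finite family
\[
\mathcal G_n=\{K\in\mathcal K_n: K\subseteq B_n(S)\text{ for all }\theta\in U\}.
\]
By Lemmas~\ref{lemm:separation} and~\ref{lemm:overlap}, almost surely $K_n\in\mathcal G_n$ for all large $n$.

Since $\bm Z_n\in K_n$, we have $P(K_n=K)\le P_{S_0}(K)$. By Lemma~\ref{lemm:scaling}, the denominator in \eqref{eq:posterior} is at least $\Pi(V)e^{-\alpha n}P_{S_0}(K)$. The factor $P_{S_0}(K)$ cancels, and we get
\begin{align*}
\E\big[\mathbf 1\{K_n\in\mathcal G_n\}\,\Pi(U\mid K_n)\big]
&\le\frac{e^{\alpha n}}{\Pi(V)}\int_U\sum_{K\in\mathcal G_n}P_S(K)\,d\Pi(\theta)\\
&\le\frac{e^{2\alpha n}}{\Pi(V)}\int_U P_S(B_n(S))\,d\Pi(\theta)
\;\le\;\frac{6e^{-\alpha n}}{\Pi(V)}.
\end{align*}
The second inequality holds because the cones in $\mathcal G_n$ lie in $B_n(S)$ and cover no point more than $e^{\alpha n}$ times. The bound is summable in $n$, so the random variable under the expectation tends to zero almost surely. Hence $\Pi(U\mid K_n)\to0$ almost surely. Applying this to all pairs and all rational $\varepsilon>0$ completes the step.

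\smallskip\noindent\emph{Step 2: from $S$ to the estimates.}
Let $a$ be the first indicator of a factor. If it is the only one, then $\lambda_a=1$. Otherwise let $j$ be a second indicator, and choose $l\notin\{a,j\}$ with $s^0_{jl}\ne0$. A third indicator of the same factor will do, and if there is none, (A1) provides an indicator of a correlated factor. Whenever $s_{jl}\neq0$, and so for all $S$ near $S_0$, Equation~\eqref{eq:s} gives
\begin{equation}\label{eq:inverse}
\lambda_a=\sqrt{\frac{s_{aj}s_{al}}{s_{jl}}},\qquad
\lambda_h=\frac{s_{ah}}{\lambda_a},\qquad
c_{f(a)f(b)}=\frac{s_{ab}}{\lambda_a\lambda_b}.
\end{equation}
Here $h$ is any other indicator of $f(a)$, and $b$ is the first indicator of any other factor. The last formula also holds for sole indicators. Thus $S\to S_0$ implies $\theta\to\theta_0$, and by Step~1 the posterior concentrates at $\theta_0$ almost surely.

The entries of $\Sigma$ are continuous in $\theta$ and bounded by one, so $\hat\Sigma\to\Sigma_0$. As $C_0$ is invertible, the estimates \eqref{eq:estimates} converge to $C_0$, $\Lambda_0$ and $D_0$.
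\end{proof}

\begin{lemm}[Scaling]\label{lemm:scaling}
For every $\alpha>0$ there is a neighborhood $V$ of $\theta_0$ such that $P_S(K)\ge e^{-\alpha n}P_{S_0}(K)$ for all $\theta\in V$, all $n$, and all rank cones $K$.
\end{lemm}

\begin{proof}
Put $\tau=e^{2\alpha/(p+1)}>1$. Let $V$ be the set of $\theta$ for which $\tau S_0^{-1}-S^{-1}$ is positive definite and $\det S<\tau\det S_0$. It is open and contains $\theta_0$. For $\theta\in V$, the $\mathcal N(0,S)$ density $\varphi_S$ satisfies
\[
\varphi_S(x)\ge\tau^{-1/2}\varphi_{S_0}(\sqrt\tau\,x)\qquad\text{for all }x\in\mathbb R^p.
\]
Multiply over the $n$ rows, integrate over $K$, and change variables. Since $\sqrt\tau K=K$,
\[
P_S(K)\ge\tau^{-n/2}\,\tau^{-np/2}\,P_{S_0}(\sqrt\tau K)=e^{-\alpha n}P_{S_0}(K).\qedhere
\]
\end{proof}

\begin{lemm}[Separation]\label{lemm:separation}
Let $U$ be as in Step~1. There are $\beta>0$ and nonrandom Borel sets $B_n(S)\subseteq\mathbb R^{n\times p}$ with $P_S(B_n(S))\le6e^{-\beta n}$ for all $\theta\in\Theta$ such that, almost surely, $K_n\subseteq\bigcap_{\theta\in U}B_n(S)$ for all large $n$.
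\end{lemm}

\begin{proof}
For $h\in\{j,l\}$, use (A2) to choose $u_h$ with $0<F_h(u_h)<1$, and put $t_h=\Phi^{-1}(F_h(u_h))$. Then $Y_{ih}\le u_h$ if and only if $Z_{ih}\le t_h$. Let $g(\rho)$ be the standard bivariate normal distribution function with correlation $\rho\in(-1,1)$, evaluated at $(t_j,t_l)$. Its derivative in $\rho$ is the corresponding density at $(t_j,t_l)$ \citep{plackett1954}, so $g$ is strictly increasing. Hence there is $\delta>0$ with
\begin{equation}\label{eq:gap}
|g(s_{jl})-g(s^0_{jl})|>6\delta\qquad\text{for all }\theta\in U.
\end{equation}

Write $m=|I_{jl}|$ and $A_h(z)=\{i\in I_{jl}:z_{ih}\le t_h\}$. Call $z$ \emph{$S$-typical} if the proportions
\[
|A_j(z)|/m,\qquad |A_l(z)|/m,\qquad |A_j(z)\cap A_l(z)|/m
\]
are within $\delta$ of their means under $P_S$, which are $\Phi(t_j)$, $\Phi(t_l)$ and $g(s_{jl})$. Let $B_n(S)$ be the set of $z$ that are not $S$-typical. A binomial proportion from $m$ trials misses its mean by more than $\delta$ with probability at most $2e^{-2m\delta^2}$ \citep{hoeffding1963}. This gives the stated bound with $\beta=2\kappa\delta^2$. By the Borel--Cantelli lemma, almost surely $\bm Z_n$ is $S_0$-typical for all large $n$.

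Take such an $n$, and suppose that some $z\in K_n$ is $S$-typical. For $h\in\{j,l\}$, one of the sets $A_h(z)$ and $A_h(\bm Z_n)$ contains the other. Otherwise there would be rows $i,i'\in I_{jl}$ with $Y_{ih}\le u_h<Y_{i'h}$ and $z_{i'h}\le t_h<z_{ih}$, contrary to $z\in K_n$. The sizes of these two sets differ by at most $2\delta m$, so the sets themselves differ in at most $2\delta m$ rows. The intersections $A_j(z)\cap A_l(z)$ and $A_j(\bm Z_n)\cap A_l(\bm Z_n)$ therefore differ in at most $4\delta m$ rows, and
\[
|g(s_{jl})-g(s^0_{jl})|\le\delta+4\delta+\delta.
\]
By \eqref{eq:gap}, $\theta\notin U$. So $K_n\subseteq B_n(S)$ for every $\theta\in U$.
\end{proof}

\begin{lemm}[Overlap]\label{lemm:overlap}
For every $\alpha>0$ there are nonrandom families $\mathcal K_n$ of rank cones such that no point lies in more than $e^{\alpha n}$ members of $\mathcal K_n$ and, almost surely, $K_n\in\mathcal K_n$ for all large $n$.
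\end{lemm}

\begin{proof}
Choose $\gamma\in(0,1/2)$ so small that $(1+\gamma)\gamma^{-2\gamma}\le e^{\alpha/p}$. Let $\mathcal K_n$ consist of the cones $\D(y)$ such that, in each column of $y$, at most $\gamma n$ distinct values occur more than once.

Almost surely, every repeated value in column $j$ of the data is an atom of $F_j$. Choose finitely many atoms so that the remaining atoms have total mass less than $\gamma/2$. By the strong law, eventually at most $\gamma n/2$ entries fall on the remaining atoms, and so eventually at most $\gamma n$ distinct atoms occur. Hence $K_n\in\mathcal K_n$ for all large $n$.

Now fix $z$ and a column $j$, and fix a list of the rows observed in that column in nondecreasing order of $z_{ij}$. If $z\in\D(y)$, then $y_{ij}$ is nondecreasing along the list. The values repeated in the list therefore occupy disjoint intervals of positions, each with two distinct endpoints. The set of these endpoints determines the intervals, and hence all constraints that $\D(y)$ places on column $j$. For the matrices $y$ that define $\mathcal K_n$, this set has at most $2\gamma n$ elements. The number of such sets is at most
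\[
\sum_{v\le2\gamma n}\binom nv\le\gamma^{-2\gamma n}\sum_{v=0}^n\binom nv\gamma^v=\big((1+\gamma)\gamma^{-2\gamma}\big)^n\le e^{\alpha n/p}.
\]
Multiplying over the $p$ columns proves the lemma.
\end{proof}

\section*{Appendix B: Extended Results}

The following observations are not needed for Theorem~\ref{thm:main}.

\subsection*{B1: Uncorrelated Factors with Two Indicators}

\citet{cui2018} note that $C$ is identifiable without (A1). The convergence $\hat C_n\to C_0$ also holds without it. Step~1 does not use (A1), and Step~2 recovers $c_{f(a)f(b)}$ unless one of the two factors violates (A1). In that case $c^0_{f(a)f(b)}=s^0_{ab}=0$. Every first loading $\lambda_a$ is either $1$ or at least $|s_{aj}|$ for a second indicator $j$, so it stays away from zero for $S$ near $S_0$. Hence $c_{f(a)f(b)}=s_{ab}/(\lambda_a\lambda_b)\to0$ as $S\to S_0$.

They also suggest restoring full identifiability by fixing the first residual variance of such a factor at zero. Then $\lambda_a=1$ is known and $S$ remains positive definite, so the proof in Appendix~A applies to the modified parameter space.

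\subsection*{B2: Pairs That Are Never Observed Together}

Step~1 treats one pair at a time. Condition (A3) is therefore needed only for the pairs that occur in \eqref{eq:inverse}.

\subsection*{B3: Finitely Many Posterior Draws}

Let $\bar\Sigma$ be the average of any fixed or $n$-dependent number of draws, possibly dependent, each of which has the posterior law. Given the data, the expectation of $\|\bar\Sigma-\Sigma_0\|$ is at most $\int\|\Sigma-\Sigma_0\|\,d\Pi(\theta\mid K_n)$, which is bounded and tends to zero almost surely. The estimates \eqref{eq:estimates} computed from $\bar\Sigma$ are thus consistent in probability.

\end{document}
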